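# How Fast Can Consensus Optimization Converge on a Bit Budget? A Sharp Round–Bit Tradeoff for Quadratics at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ALADIN was designed to keep the fast convergence of Newton-type coordination without uploading Hessians. We determine how far any method can go in this direction when messages are finite bit strings. Consider $N\ge2$ agents with strongly convex quadratic objectives in $n$ variables and condition bound $\kappa\ge2$. For every upload budget, we find the best worst-case number of correct bits after $k$ rounds, over all randomized protocols, up to an additive $O(k\log(N\kappa))$. It is the value of an explicit linear program. When $\log(1/\varepsilon)\gg k\log(N\kappa)$, accuracy $\varepsilon$ in $k$ rounds costs asymptotically $\big(n+\frac{n(n+1)}{2k}\big)\log_2\frac1\varepsilon$ uploaded bits per agent. If downloads also count, it costs $\big(2n+\frac{n(n-1)}{2k}\big)\log_2\frac1\varepsilon$ bits per link. The same program gives the optimal superlinear convergence curve for uploads of one vector per round. A variant of Consensus ALADIN attains these bounds. It keeps its rate on smooth non-convex problems near a nondegenerate minimizer, in a neighborhood that depends on the budget. The lower bounds rest on a Hardy–Littlewood–Sobolev inequality for determinants of symmetric matrices.

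## 1 Introduction

Distributed optimization pays for communication in two ways: in rounds and in bits. Gradient-type methods send short messages but need many rounds. Newton-type methods need few rounds but send matrices. This paper computes the exchange rate between the two costs at high precision.

### 1.1 The Road to the Question

In consensus optimization, agent $i$ holds a function $f_i$ on $\mathbb R^n$, and a master coordinates the solution of

$$\min_{x_i,z}\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad x_i=z\ \ |\,\lambda_i. \tag{1}$$

ALADIN [2] alternates local minimizations with a coordinating quadratic program (QP). Its agents upload Hessian approximations, each with

$$S=\frac{n(n+1)}2$$

independent entries. Du and Wang [1] introduced Consensus ALADIN (C-ALADIN) to remove this cost. Their agents upload only a local minimizer. The master decodes a gradient from it and builds a BFGS matrix. The aim is superlinear, or even quadratic, convergence with messages of the size of a vector.

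The same aim motivates other distributed quasi-Newton and compressed Newton methods [8], [9]. It looks attainable, since superlinear convergence on a fixed problem does not require the Hessian approximations to converge [15]. This raises a basic question. *For a given upload budget, what is the fastest convergence that any method can guarantee?*

### 1.2 The Answer

Call a reduction of the error by a factor $2^{-a}$ a *gain* of $a$ bits. For strongly convex quadratics, and up to $O(\log(N\kappa))$ bits of gain per round, the optimal tradeoff follows one rule:

> A gain of $a$ bits in a round costs each agent $na$ new bits. In addition, $Sa$ bits must have been spent on the Hessian by that round. The Hessian bits can be reused in later rounds.

In the worst case, no secant update, sketch, decoding scheme or local computation improves on this rule. A fast method pays for all $S$ Hessian entries, whether or not it sends them explicitly.

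Our contributions are as follows.

a) We determine the optimal accuracy on quadratics for every upload budget and every number of rounds, up to $O(k\log(N\kappa))$ bits. The lower bound allows unlimited downloads and local computation (Theorem 2).

b) To the same tolerance, we derive closed forms for a total budget and for one vector of $w$-bit words per round. In the second case, the optimal gain in round $t$ is $w\big(1-(\frac{n+1}{n+3})^t\big)$ (Corollaries 1 and 2).

c) We find the corresponding tradeoff when downloads are charged as well (Theorem 3).

d) We give Progressive Consensus ALADIN, which attains these bounds. It has the same rate on non-convex problems with bounded Lipschitz Hessians, when started close enough to a nondegenerate minimizer (Theorem 1).

The lower bounds are the main contribution. The algorithm combines known ideas, which are credited in Section 6.

### 1.3 Organization

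Section 2 fixes the model, and Section 3 presents the algorithm. Section 4 states the upper and lower bounds. Section 5 develops the inequalities behind the lower bounds. Section 6 reviews related work, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

Throughout, $\log$ has base 2, and $C$ is an absolute constant that may change from line to line. Vectors carry the Euclidean norm and matrices the operator norm. The space $\mathbb S^n$ of symmetric matrices carries the measure $dA=\prod_{i\le j}dA_{ij}$.

### 2.1 Problems and Protocols

Fix $n,k\ge1$, $N\ge2$ and $\kappa\ge2$. The class $\mathcal Q$ consists of the instances of (1) with

$$f_i(x)=\tfrac12x^\top H_ix+c_i^\top x,\qquad I\preceq H_i\preceq\kappa I,\qquad \|c_i\|\le1 .$$

The solution satisfies $\|z^*\|\le1$.

A *protocol* has $k$ rounds. The master starts with no data, and all parties share random coins. In each round, all agents simultaneously upload a bit string. An upload is any measurable function of the agent's data, the coins and the earlier traffic on its link. Between rounds, the master sends each agent a bit string, called a download. After round $k$, the master outputs $\hat z$.

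Messages are self-delimiting. That is, given the coins and the earlier traffic on a link, the possible next messages on that link form a prefix-free set.

A protocol has *accuracy* $\varepsilon$ if, on every instance in $\mathcal Q$, it achieves $\|\hat z-z^*\|\le\varepsilon$ with probability at least $2^{-n}$. This weak requirement strengthens the lower bounds. Our algorithm is deterministic and always succeeds.

An *upload budget* is a sequence $0\le K_1\le\dots\le K_k$. A protocol respects it if, in every run and for every $t$, the uploads of the first $t$ rounds contain at most $NK_t$ bits in total. Downloads are not charged. We write $\varepsilon^*(K_1,\dots,K_k)$ for the infimum of the accuracies of such protocols.

### 2.2 C-ALADIN in Brief

Given Hessian approximations $B_i$ and a penalty $\rho>0$, an iteration of C-ALADIN [1] is

$$\begin{aligned}
x_i^+&=\arg\min_x\ f_i(x)+\lambda_i^\top x+\tfrac\rho2\|x-z\|^2, &\qquad g_i&=\rho(z-x_i^+)-\lambda_i,\\
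z^+&=\Big(\sum_iB_i\Big)^{-1}\sum_i\big(B_ix_i^+-g_i\big), &\qquad \lambda_i^+&=B_i(x_i^+-z^+)-g_i .
\end{aligned}\tag{2}$$

Here $g_i=\nabla f_i(x_i^+)$, and $z^+$ solves the consensus QP. If both ends of a link know $B_i$, only $x_i^+$ and $z^+$ need to be transmitted.

## 3 Progressive Consensus ALADIN

### 3.1 A Progressive Code

We refine the matrices $B_i$ a few bits at a time. This requires a code in which every prefix is efficient.

**Lemma 1.** *Fix a norm on $\mathbb R^d$, a radius $R$ and a maximal length. Points of the ball of radius $R$ can be encoded so that, for every $\ell$ up to that length, the first $\ell$ bits determine the point to within $2^{6-\ell/d}R$.*

*Proof.* Let $R=1$. We first build a lattice by the argument of Rogers [17]. Start with a lattice $\Lambda$ of minimum distance at least $2/3$. If some $v\in\Lambda/3$ has distance at least $2/3$ from $\Lambda$, replace $\Lambda$ by $\Lambda+\{0,v,-v\}$. This preserves the distance bound and divides the covolume by 3, so the process stops. The final covering radius $r$ satisfies $r\le r/3+2/3$, hence $r\le1$.

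Each of the $2^d$ cosets of $2\Lambda$ in $\Lambda$ therefore has a representative of norm at most 2. Fix these representatives as digits. Given $x$ and a large integer $J$, choose $y_J\in\Lambda$ within 1 of $2^Jx$. Working downwards, write $y_j=2y_{j-1}+d_j$, with $y_{j-1}\in\Lambda$ and a digit $d_j$. By induction, $\|y_j-2^jx\|\le2$ for all $j$.

In particular $\|y_0\|\le3$, and a volume comparison leaves at most $10^d$ possibilities for $y_0$. Send $y_0$ in $4d$ bits, followed by $d_1,d_2,\dots$. The first $d(j+4)$ bits give error at most $2^{1-j}$. For $\ell<4d$, decode the origin. ∎

### 3.2 Dividing the Upload Budget

The rule of Section 1.2 leads to the program

$$P^*=\max\Big\{\sum_{t=1}^ka_t\ :\ a_t\ge0,\quad n\sum_{s\le t}a_s+S\max_{s\le t}a_s\le K_t\ \text{ for }t=1,\dots,k\Big\}.\tag{3}$$

It is a linear program, since each maximum can be replaced by $t$ linear constraints.

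### 3.3 Algorithm Structure

Algorithm 1 is iteration (2) with coded increments and a progressively refined Hessian. All codes come from Lemma 1. For the class $\mathcal Q$, it is run with $L=\kappa$, $R_0=1$, $z=0$ and $\lambda_i=0$.

---

**Algorithm 1: Progressive Consensus ALADIN**

**Initialization:** Gains $a_1,\dots,a_k\ge0$, constants $L,\kappa,R_0$, and a guess $(z,\lambda_i)$ known at both ends of link $i$. Set $\rho=2L$ and $R=R_0$. Agent $i$ encodes $\nabla^2f_i(z)$ in the ball of radius $L$ of $\mathbb S^n$.

**For $t=1,\dots,k$:**

1. Agent $i$ uploads further bits of its Hessian code, until $\lfloor S\max_{s\le t}a_s\rfloor$ have been sent. Both ends decode $B_i$. Set $\gamma=2^{14-a_t}\kappa$. If $\gamma>1$, skip the rest of the round.
2. Agent $i$ computes $x_i^+$ as in (2). It encodes $x_i^+-z$ with radius $5R$ and uploads $\lfloor na_t\rfloor$ bits. Both ends decode an approximation $\hat x_i$ of $x_i^+$ and set $g_i=\rho(z-\hat x_i)-\lambda_i$.
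3. The master computes $z^+=(\sum_iB_i)^{-1}\sum_i(B_i\hat x_i-g_i)$. It encodes $z^+-z$ with radius $2R$ in $\lfloor na_t\rfloor$ bits, and broadcasts them if $t<k$. Let $\hat z$ be the decoded approximation of $z^+$.
4. Update $\lambda_i\leftarrow B_i(\hat x_i-\hat z)-g_i$, $\ z\leftarrow\hat z$ and $R\leftarrow\gamma R$.

**Output:** the master's $z$.

---

If the gains are feasible in (3), Algorithm 1 respects the budget.

## 4 Convergence Analysis

We first bound the error of Algorithm 1. We then show that it is optimal for uploads, and finally for two-way traffic.

### 4.1 Convergence of Algorithm 1

**Theorem 1.** *Let each $f_i$ be twice differentiable and possibly non-convex, with $\|\nabla^2f_i\|\le L$ and an $M$-Lipschitz Hessian. Suppose that $z^*$ satisfies*

$$\sum_i\nabla f_i(z^*)=0,\qquad \frac1N\sum_i\nabla^2f_i(z^*)\succeq\frac L\kappa I .$$

*Put $\lambda_i^*=-\nabla f_i(z^*)$. Assume that initially $\|z-z^*\|\le R_0$ and $\|\lambda_i-\lambda_i^*\|\le\rho R_0$, where $MR_0\le L\,2^{-\max_ta_t}$. Then the output of Algorithm 1 satisfies*

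$$\|z-z^*\|\le(2^{14}\kappa)^k\;2^{-(a_1+\dots+a_k)}R_0 .$$

*Proof.* See Appendix A. ∎

On $\mathcal Q$ we have $M=0$ and $\|\lambda_i^*\|\le\kappa+1\le\rho$. The assumptions therefore hold for all gains.

### 4.2 Optimality among All Protocols

The next theorem is our main result.

**Theorem 2.** *For all $n,k\ge1$, $N\ge2$, $\kappa\ge2$ and every upload budget, the optimal accuracy on $\mathcal Q$ satisfies*

$$P^*-k(14+\log\kappa)\ \le\ \log\frac1{\varepsilon^*(K_1,\dots,K_k)}\ \le\ P^*+Ck\log N .$$

*Proof.* The left inequality is Theorem 1 with optimal gains in (3). For the right inequality, see Appendix D. ∎

The error terms depend neither on $n$ nor on the budget. Thus $P^*$ is the exact leading term whenever $P^*/k\gg\log(N\kappa)$.

**Corollary 1 (total budget).** *With $K$ uploaded bits per agent in total and $k$ rounds, the optimal accuracy on $\mathcal Q$ is given by*

$$\log\frac1{\varepsilon^*}=\frac{K}{\,n+\frac{n(n+1)}{2k}\,}\pm O\big(k\log(N\kappa)\big).$$

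*Proof.* Take $K_t=K$ in (3). The largest gain is at least the average gain, so $(n+S/k)P^*\le K$. Equal gains give equality. ∎

**Corollary 2 (one vector per round).** *Let each agent upload at most $nw$ bits per round, where $w$ is a positive integer. The optimal accuracy on $\mathcal Q$ after $k$ rounds is given by*

$$\log\frac1{\varepsilon^*}=w\left[k-\frac{n+1}2\left(1-\Big(\frac{n+1}{n+3}\Big)^k\right)\right]\pm O\big(k\log(N\kappa)\big).\tag{4}$$

*Algorithm 1 attains this for all $k$ at once, with $a_t=w\big(1-(\frac{n+1}{n+3})^t\big)$.*

*Proof.* Let $\theta=S/(n+S)=(n+1)/(n+3)$ and $K_t=tnw$. The partial sums $p_t$ of any feasible gains satisfy

$$p_t\le\theta p_{t-1}+(1-\theta)tw .$$

The increasing gains $a_t=w(1-\theta^t)$ give equality for every $t$. Hence they are optimal in (3), and their sum is the main term of (4). With these gains, round $t$ of Algorithm 1 uploads at most

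$$\lfloor na_t\rfloor+\lfloor Sa_t\rfloor-\lfloor Sa_{t-1}\rfloor<nw+1$$

bits, so the limit holds in every round. ∎

**Remark 1.** For $k\ll n$, the main term of (4) is about $wk(k+1)/(n+3)$. For $k\gg n$, it is about $w\big(k-\frac{n+1}2\big)$, which is the full rate of the link delayed by $(n+1)/2$ rounds.

The lower bound covers every implementation of Consensus BFGS ALADIN with $nw$ bits per upload, and any other secant update as well. For $k\le n/w$, the main term is at most $2k$. During these rounds, no such method has worst-case error below $N^{-O(k)}$.

**Remark 2.** For $\kappa\ge2$, the problems in Theorem 1 include a rescaled copy of $\mathcal Q$. The lower bounds therefore hold for that larger class too, with the error measured relative to $R_0$.

### 4.3 Charging the Downloads

**Theorem 3.** *Suppose that a $k$-round protocol has accuracy $\varepsilon$ on $\mathcal Q$, and that the link of one fixed agent never carries more than $K$ bits, uploads and downloads together. Then, whatever the other links carry,*

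$$\log\frac1\varepsilon\le\frac K{\,2n+\frac{n(n-1)}{2k}\,}+Ck\log N .$$

*Algorithm 1 attains the first term, minus $k(14+\log\kappa)$, with at most $K$ bits on every link.*

*Proof.* See Appendix E. ∎

The message pattern proposed in [1] sends a local minimizer up and the global variable down, and decodes gradients and multipliers. By Theorem 3, this pattern is optimal to leading order once it is supplemented by one Hessian with a fraction $1/k$ of the target number of digits.

## 5 Why the Hessian Must Be Paid For

We split the information sent across a cut into a vector part and a Hessian part. We then show that the Hessian part limits the growth of the vector part.

### 5.1 Vector Information and Hessian Information

Draw all data independently, with $H_i$ uniform on $\mathcal A=\{H:I\preceq H\preceq2I\}$ and $c_i$ uniform on the unit ball. Call this law $\mathbb P$. Let $V$ be the volume of the ball and $W$ the volume of $\mathcal A$.

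A symmetric matrix whose upper triangular entries are independent and uniform on $[-1,1]$ has norm at most $C\sqrt n$ with probability at least $1/2$ [25, Section 4.4]. Therefore

$$W\ge(C\sqrt n)^{-S}.\tag{5}$$

Consider a protocol with accuracy $\varepsilon$. By averaging, fix its coins so that the event $\mathcal E=\{\|\hat z-z^*\|\le\varepsilon\}$ has $\mathbb P(\mathcal E)\ge2^{-n}$. Let $\tilde{\mathbb P}$ be $\mathbb P$ conditioned on $\mathcal E$, with expectation $\tilde{\mathbb E}$. Its relative entropy in bits satisfies $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le n$. We repeatedly use the following consequence of Jensen's inequality, valid for any two laws:

$$\tilde{\mathbb E}F\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log\mathbb E\,2^F.\tag{6}$$

Fix an agent $i$, called side 1. We use two kinds of cut.

- In a *pair cut*, side 2 is one other agent, and $\Theta$ denotes the data of the remaining agents. The messages are the uploads of the two sides. Together with $\Theta$, they determine all other traffic.
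- In a *link cut*, side 2 consists of all other agents and the master, and $\Theta$ is empty. The messages are those on link $i$.

In both cases, the total length of the messages is bounded by assumption. Put

$$(A_1,b_1)=(H_i,c_i),\qquad (A_2,b_2)=\sum_{l\ne i}(H_l,c_l),\qquad y_j=A_jz^*+b_j .$$

Optimality of $z^*$ gives $y_2=-y_1$.

A *record* $\Pi$ consists of $\Theta$ and the messages up to a fixed stage. In a pair cut, it may contain just one of the two uploads of its last round.

The inputs consistent with a record form a product $\mathcal R_1\times\mathcal R_2$. Here $\mathcal R_j$ is the set of data on which side $j$ would send its recorded messages. Hence the two sides are independent given $\Pi$. Also, a new message from one side does not change the set $\mathcal R_j$ of the other side.

Let $\mu_j$ be the density of $(A_j,b_j)$ given $\Pi$, under $\mathbb P$. Define

$$\alpha_j(z,y)=\int\mu_j(A,y-Az)\,dA,\qquad q_j(A\,|\,z,y)=\frac{\mu_j(A,y-Az)}{\alpha_j(z,y)} .$$

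Thus $\alpha_j(z,\cdot)$ is the density of the gradient of side $j$ at the point $z$. The function $q_j$ is the density of its Hessian given that gradient. Set

$$u_j=\log\big(V\alpha_j(z^*,y_j)\big),\qquad h_j=\log\big(Wq_j(A_j\,|\,z^*,y_j)\big).$$

The *vector information* of side $j$ is $U_j=\tilde{\mathbb E}u_j$. Its *Hessian information* is $J_j=\tilde{\mathbb E}h_j$.

The substitution $(b_1,b_2)=(y-A_1z,\,-y-A_2z)$ shows that, given $\Pi$, the tuple $(A_1,A_2,z^*,y_1)$ has density

$$q_1(A_1|z,y)\;q_2(A_2|z,-y)\;\alpha_1(z,y)\;\alpha_2(z,-y)\;\det(A_1+A_2).\tag{7}$$

Since $N^n\le\det(A_1+A_2)\le(2N)^n$, it follows that

$$\text{given }(\Pi,z^*,y_j),\text{ the density of }A_j\text{ is at most }2^n\,q_j(\cdot\,|\,z^*,y_j).\tag{8}$$

From now on $\Delta=C_0\,n\log N$, with a sufficiently large absolute constant $C_0$.

**Lemma 2.** *The numbers $U_j$ and $J_j$ are finite and have the following properties.*

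*a) Before side $j$ has sent a message, $U_j\le0$.*

*b) If side $j$ has sent $\ell_j$ bits in the record, then $U_j+J_j\le\tilde{\mathbb E}\ell_j+\Delta$.*

*c) Extending the record, by any number of messages, decreases $J_j$ by at most $\Delta$. Moreover, $J_j\ge-S\log N-\Delta$.*

*d) If $\hat z$ is determined by the record and the data of the other side, then $U_j\ge n\log(1/\varepsilon)-\Delta$.*

*Proof.* See Appendix B. ∎

### 5.2 A Determinant Inequality

The next lemma says that two independent samples of a spread-out random symmetric matrix cannot typically have a nearly singular difference. Its exponent produces the coefficient $S$ in (3). Its constant keeps $n$ out of the error term of Theorem 2.

**Lemma 3.** *Every compactly supported probability density $q$ on $\mathbb S^n$ satisfies*

$$\iint\frac{\big(q(A)\,q(A')\big)^{1-\frac1{2n+2}}}{|\det(A-A')|^{1/2}}\,dA\,dA'\le C^n\,n^{-n/4}.$$

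*Proof.* See Appendix C. ∎

### 5.3 The Gain of One Message

**Lemma 4.** *For every record,*

$$U_1\le U_2+\frac nS J_1+\Delta\qquad\text{and}\qquad U_2\le U_1+\frac nS J_2+\Delta .$$

*Proof.* We prove the first inequality. The second follows by exchanging the sides. The idea is to draw a second Hessian $A'$ that is consistent with the record and with the same solution.

Extend $\mathbb P$ by drawing $A'$ from $q_1(\cdot|z^*,y_1)$. Extend $\tilde{\mathbb P}$ by drawing $A'$ from the $\tilde{\mathbb P}$-conditional law of $A_1$ given $(\Pi,z^*,y_1)$. By the chain rule and (8), this conditional law has average relative entropy at most $2n$ with respect to $q_1$. The extended laws therefore have relative entropy at most $3n$.

Put $D=A_1-A'$ and $h'=\log\big(Wq_1(A'|z^*,y_1)\big)$. By construction, $\tilde{\mathbb E}h'=J_1$.

We have $2^{u_1-u_2}=\alpha_1/\alpha_2$. Using (7) and integrating out $A_2$ gives

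$$\mathbb E\big[2^{u_1-u_2}|\det D|\ \big|\ \Pi\big]\le(2N)^n\int\mu_1(A,y-Az)\,\mu_1(A',y-A'z)\,|\det(A-A')|\,dz\,dy\,dA\,dA' .$$

The map $(z,y)\mapsto(y-Az,\,y-A'z)$ has Jacobian $|\det(A-A')|$, so the integral equals 1. By (6),

$$U_1-U_2+\tilde{\mathbb E}\log|\det D|\le n\log(2N)+3n.\tag{9}$$

Next, condition on $(\Pi,z^*,y_1)$ and apply (8), Lemma 3 and (5):

$$\mathbb E\Big[|\det D|^{-1/2}\,2^{-\frac{h_1+h'}{2n+2}}\Big]\le2^n\,W^{-\frac1{n+1}}\,C^nn^{-n/4}\le C^n .$$

By (6),

$$-\tilde{\mathbb E}\log|\det D|\le\frac2{n+1}J_1+Cn.\tag{10}$$

Since $D$ is bounded, this also shows that $\log|\det D|$ is integrable. Add (9) and (10), and use $2/(n+1)=n/S$. ∎

A message from side 1 leaves $U_2$ unchanged. By Lemma 4, it can therefore put $U_1$ ahead of $U_2$ by only about $J_1/S$ bits per coordinate. This is the Hessian information per matrix entry.

## 6 Related Work

*Lower bounds.* Tsitsiklis and Luo [3] proved that two-party convex optimization needs $\Omega(n\log(1/\varepsilon))$ bits. Alistarh and Korhonen [4] proved bounds of this type for many agents and randomized protocols. These results do not restrict the number of rounds. Vempala, Wang and Woodruff [6] and Ghadiri et al. [7] bound the total communication of linear systems and regression. Their quadratic lower bounds do not concern a fixed condition number.

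Arjevani and Shamir [5] proved an $\Omega(n^2)$ bound for one round. Their bounds for several rounds assume a structure on the algorithm, and they asked for bounds without such an assumption. Theorem 2 supplies these at high precision. It says nothing about the dependence of linear rates on $\kappa$.

Lin, Kostina and Hassibi [10] identify the best contraction factor within a class of quantized gradient methods. Corollary 2 treats arbitrary protocols, which may learn curvature.

| Result | Rounds | Bits per agent |
|---|---|---|
| [3], [4] | unrestricted | $\Omega(n\log\frac1\varepsilon)$ |
| [5] | $1$ | $\Omega(n^2)$ |
| Corollary 1 (uploads) | any $k$ | $\sim\big(n+\frac{n(n+1)}{2k}\big)\log\frac1\varepsilon$ |
| Theorem 3 (both directions) | any $k$ | $\sim\big(2n+\frac{n(n-1)}{2k}\big)\log\frac1\varepsilon$ |

*Table 1. The last two rows are matching upper and lower bounds on $\mathcal Q$, for $\log(1/\varepsilon)\gg k\log(N\kappa)$.*

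*Algorithms.* Reusing a low-precision matrix to gain digits repeatedly is classical iterative refinement [14]. The closest distributed methods are the quantized preconditioned and Newton methods of Alimisis, Davies and Alistarh [8], and the rounded Richardson iteration of [7]. FedNL [9] learns Hessians through compressed corrections. Algorithm 1 combines these ideas with the decoding steps of [1] and the allocation (3).

Greedy and sharpened quasi-Newton methods [11], [12] have error exponents that are quadratic in $k$ in exact arithmetic. The initial phase of (4) shows that a quadratic exponent is the best possible at a fixed word length. Later convergence results for C-ALADIN appear in [13].

*Techniques.* Tracking the progress of two parties round by round is standard for pointer chasing [16]. Conditioning on success is a known route to strong converses [24]. Counting pairs of planes through a common point, as in (9), goes back to Córdoba's Kakeya argument [23].

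Lemma 3 follows Stein's method of analytic interpolation [20]. For $n=1$ it is a case of the Hardy–Littlewood–Sobolev inequality. For $n=2$ it is a convolution estimate of the light-cone type studied by Oberlin [21]. Gressman [22] treats related determinant nonconcentration inequalities. We do not claim the qualitative inequality as new. We prove it because we need the order of its constant in $n$.

## 7 Conclusion & Outlook

For quadratic consensus problems, program (3) describes the best possible convergence under any upload budget, up to $O(\log(N\kappa))$ bits per round. Interaction lets the agents send their Hessians with fewer digits, but the cost of all $n(n+1)/2$ entries remains. A progressively coded C-ALADIN attains the optimum to this tolerance.

Two questions are left open. The first is the exact dependence of the error terms on $N$ and $\kappa$, which matters when the gain per round is small. The second is the exact tradeoff for non-quadratic problems from a fixed starting neighborhood, where the Hessian changes while it is being sent.

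## Appendix A: Proof of Theorem 1

We show by induction that $R\le R_0$ and

$$\|z-z^*\|\le R,\qquad\|\lambda_i-\lambda_i^*\|\le\rho R.\tag{11}$$

Skipped rounds preserve (11). Consider a round that is not skipped, and put $\delta=2^{7-a_t}$, so that $\gamma=128\kappa\delta\le1$. By Lemma 1, every code used in this round has error at most $\delta$ times its radius.

*The local step.* The local objective is $L$-strongly convex, since $\rho=2L$. Its gradient at $z^*$ is $\lambda_i-\lambda_i^*+\rho(z^*-z)$, which has norm at most $4LR$. Hence $\|x_i^+-z^*\|\le4R$ and $\|x_i^+-z\|\le5R$. The code therefore applies, and

$$\|\hat x_i-x_i^+\|\le5\delta R,\qquad\|g_i-\nabla f_i(x_i^+)\|\le10L\delta R .$$

*The Hessians.* We have $\|B_i\|\le2L$. For $\|x-z^*\|\le4R$,

$$\|B_i-\nabla^2f_i(x)\|\le L\delta+5MR_0\le2L\delta .$$

In particular, $\frac1N\sum_iB_i\succeq\frac L{2\kappa}I$.

*The coordination step.* Let $r_i=g_i+B_i(z^*-\hat x_i)-\nabla f_i(z^*)$. Then

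$$r_i=\big(g_i-\nabla f_i(x_i^+)\big)+B_i(x_i^+-\hat x_i)+\big(\nabla f_i(x_i^+)+B_i(z^*-x_i^+)-\nabla f_i(z^*)\big),$$

so $\|r_i\|\le(10+10+8)L\delta R=28L\delta R$.

Since $\sum_i\nabla f_i(z^*)=0$, we have $z^+-z^*=-(\sum_iB_i)^{-1}\sum_ir_i$. This vector has norm at most $56\kappa\delta R\le R$. Thus $\|z^+-z\|\le2R$, the code applies, and

$$\|\hat z-z^*\|\le58\kappa\delta R\le\gamma R .$$

The new multiplier differs from $\lambda_i^*$ by $-r_i-B_i(\hat z-z^*)$. This has norm at most $144L\kappa\delta R\le\rho\gamma R$.

So (11) holds with radius $\gamma R$. The final radius is $R_0\prod_t\min\{1,2^{14-a_t}\kappa\}$, which proves the theorem. ∎

## Appendix B: Proof of Lemma 2

We first prove four moment bounds under $\mathbb P$.

Given $\Theta$, the matrix $A_j$ and the vector $b_j$ are independent, with densities at most $1/W$ and $1/V$. This holds for side 2 as well, because adding independent variables cannot increase the supremum of a density. Consequently,

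$$2^{u_j+h_j}=VW\mu_j(A_j,b_j)\le1/\mathbb P(\mathcal R_j).$$

Fix $\Theta$ and the data of the other side. The possible concatenations of the messages of side $j$ form a prefix-free set. Each occurs with the probability $\mathbb P(\mathcal R_j)$ of its own set $\mathcal R_j$. Kraft's inequality gives

$$\mathbb E\,2^{u_j+h_j-\ell_j}\le1.\tag{12}$$

Let $h_j^-$ belong to an earlier record. Then $2^{h_j^--h_j}=q_j^-/q_j$, where $q_j^-$ is a probability density determined by $(\Pi,z^*,y_j)$. Also, $A_j$ lies in a set of volume at most $N^SW$. Thus (8) gives

$$\mathbb E\,2^{h_j^--h_j}\le2^n,\qquad\mathbb E\,2^{-h_j}\le2^nN^S.\tag{13}$$

Finally, condition on $\Pi$ and on the data of side 2. Substituting $b_1=-(A_1+A_2)z-b_2$ shows that $z^*$ has density at most $(2N)^n\alpha_1(z,-A_2z-b_2)$. The same holds with the sides exchanged. So, for any $r>0$ and any point $\bar z$ determined by the record and the other side,

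$$\mathbb E\big[2^{-u_j}\,\mathbf 1\{\|z^*-\bar z\|\le r\}\big]\le(2Nr)^n.\tag{14}$$

By (13), and by (14) with $\bar z=0$ and $r=1$, the negative parts of $h_j$ and $u_j$ are integrable. By (12), so is the positive part of their sum. Hence both are integrable under $\mathbb P$, and therefore under $\tilde{\mathbb P}$.

For a), note that $\alpha_j\le1/V$ before side $j$ has sent a message. For b) and c), apply (6) to (12) and (13). For d), use (14) with $\bar z=\hat z$ and $r=\varepsilon$, and apply (6) to the function that equals $-u_j$ on $\mathcal E$ and $-\infty$ elsewhere. ∎

## Appendix C: Proof of Lemma 3

Put $\nu=(n+1)/2$ and

$$\Gamma_n(\zeta)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma\big(\zeta-\tfrac j2\big).$$

For a Schwartz function $\varphi$ on $\mathbb S^n$, define $\hat\varphi$ by $\varphi(D)=\int e^{\mathrm i\operatorname{tr}(D\xi)}\hat\varphi(\xi)\,d\xi$. For $\operatorname{Re}\zeta>\nu-1$, let

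$$T_\zeta(\varphi)=\frac1{\Gamma_n(\zeta)}\int_{\mathbb S^n}|\det D|^{\zeta-\nu}\varphi(D)\,dD .$$

We use two classical results.

**The functional equation [18], [19].** The distribution $T_\zeta$ extends to an entire function of $\zeta$ by Cayley's identity $T_\zeta(\varphi)=T_{\zeta+2}(\det(\partial)^2\varphi)$, where $\partial_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial D_{ij}$. For $\operatorname{Re}\zeta<1$,

$$T_\zeta(\varphi)=\int c(\zeta,\xi)\,|\det\xi|^{-\zeta}\,\hat\varphi(\xi)\,d\xi.\tag{15}$$

The coefficient $c(\zeta,\xi)$ depends on $\xi$ only through its signature. It is a sum of at most $(n+1)2^n$ terms $\beta e^{\mathrm i\pi l\zeta/2}$, with $|\beta|=1$ and integer $|l|\le n$. This is the cited equation, summed over the $n+1$ signatures of $D$.

**Hirschman's lemma [20, Chapter V, Section 4].** Let $G$ be holomorphic on a neighborhood of the strip $0\le\operatorname{Re}s\le\nu$, with at most exponential growth in the strip. Then $\ln|G(1/2)|\le\int\ln|G|\,d\omega$, where $\omega$ is harmonic measure on the boundary, seen from $1/2$.

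Write $s=\sigma+\mathrm i\tau$. Evaluating the harmonic functions $\sigma$ and $\tau^2+\sigma(\nu-\sigma)$ at $1/2$ gives

$$\omega\{\sigma=\nu\}=\frac1{n+1},\qquad\int\tau^2\,d\omega=\frac n4.\tag{16}$$

*Step 1: the analytic family.* By Fatou's lemma, it suffices to treat the convolution of $q$ with a Gaussian. We again call it $q$. It has Gaussian decay, and all derivatives of $\ln q$ grow at most polynomially. Hence $\psi_s=q^{1-s/(n+1)}$ is a holomorphic family of Schwartz functions near the strip, with seminorms polynomial in $|s|$. Define

$$\varphi_s(D)=\int\psi_s(A)\,\psi_s(A-D)\,dA,\qquad G(s)=\Gamma_n(\nu)\,T_{\nu-s}(\varphi_s).$$

Cayley's identity and Stirling's formula show that $G$ has at most exponential growth in the strip. The integral in the lemma equals

$$\frac{\Gamma_n(\nu-\frac12)}{\Gamma_n(\nu)}\,G(\tfrac12)=\frac{\sqrt\pi}{\Gamma(\nu)}\,G(\tfrac12).\tag{17}$$

*Step 2: the line $\sigma=0$.* Here $\|\varphi_s\|_1\le1$, so $|G(\mathrm i\tau)|\le|\Gamma_n(\nu)/\Gamma_n(\nu-\mathrm i\tau)|$. Apply the product formula

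$$\Big|\frac{\Gamma(a)}{\Gamma(a+\mathrm i\tau)}\Big|^2=\prod_{m\ge0}\Big(1+\frac{\tau^2}{(a+m)^2}\Big)$$

for $a=1,\frac32,\dots,\nu$. A value $a+m=l/2$ occurs at most $\min\{l,n\}$ times. Therefore

$$\ln|G(\mathrm i\tau)|\le\frac12\sum_{l\ge2}\min\{l,n\}\,\ln\Big(1+\frac{4\tau^2}{l^2}\Big).$$

We bound the $\omega$-integral of $\ln(1+4\tau^2/l^2)$ over this line in two ways. It is at most $2/l$, because $2\ln|1+2s/l|$ is harmonic and nonnegative on the strip and has these boundary values. It is also at most $n/l^2$, by (16). Use the first bound for $l\le n$ and the second for $l>n$:

$$\int_{\sigma=0}\ln|G|\,d\omega\le\tfrac12(2n+n).$$

*Step 3: the line $\sigma=\nu$.* Here $\|\psi_s\|_2=1$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\hat\varphi_s\|_1\le1$. Since $\operatorname{Re}(\nu-s)=0$, equation (15) yields

$$|G(s)|\le\Gamma_n(\nu)\,(n+1)2^n\,e^{\pi n|\tau|/2}.$$

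Using $\pi n|\tau|/2\le n^2+\tau^2$ and (16), we obtain

$$\int_{\sigma=\nu}\ln|G|\,d\omega\le\frac{\ln\Gamma_n(\nu)}{n+1}+Cn .$$

*Step 4: conclusion.* Hirschman's lemma gives $G(\frac12)\le C^n\,\Gamma_n(\nu)^{1/(n+1)}$. For $2\le j\le n+1$ we have $\Gamma(j/2)\le(n+1)^{j/2}$, so

$$\Gamma_n(\nu)^{1/(n+1)}\le C^nn^{n/4}.$$

Stirling's formula gives $1/\Gamma(\nu)\le C^nn^{-n/2}$. Substituting both bounds into (17) proves the lemma. ∎

## Appendix D: Proof of Theorem 2

Let a protocol respect the budget and have accuracy $\varepsilon$.

For a pair cut, let $U_j^t$ and $J_j^t$ be the values after $t$ uploads of side $j$. Apply Lemma 4 to the record consisting of rounds $1,\dots,t-1$ and the upload of side 1 in round $t$. Then do the same for side 2. This gives

$$U_1^t\le U_2^{t-1}+\tfrac nSJ_1^t+\Delta,\qquad U_2^t\le U_1^{t-1}+\tfrac nSJ_2^t+\Delta.\tag{18}$$

Now average over the $N$ pair cuts $(1,2),(2,3),\dots,(N,1)$. Let $p_t$ be the average of $(U_1^t+U_2^t)/(2n)$, and let $m_t$ be the average of $(J_1^t+J_2^t)/(2S)$. All cuts use the same law $\tilde{\mathbb P}$, and each agent appears in two of them. In each cut, the final record determines $\hat z$. Lemma 2 a), b) and d) therefore give

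$$p_0\le0,\qquad np_t+Sm_t\le K_t+\Delta,\qquad p_k\ge\log\tfrac1\varepsilon-\tfrac\Delta n .$$

By (18), Lemma 2 c) and $S\ge n$,

$$p_s-p_{s-1}\le m_t+\tfrac{2\Delta}n\qquad(1\le s\le t).$$

Put $\bar p_0=0$ and $\bar p_t=p_t-3t\Delta/n$ for $t\ge1$. Then $\bar p_s-\bar p_{s-1}\le m_t-\Delta/n$ for $1\le s\le t$. It follows that

$$n\bar p_t+S(\bar p_s-\bar p_{s-1})\le K_t\qquad(1\le s\le t\le k).\tag{19}$$

Let $a_t\ge0$ be the increments of the running maximum $\max_{0\le s\le t}\bar p_s$. We claim that they are feasible in (3).

Fix $t$. If $a_1=\dots=a_t=0$, the constraint holds. Otherwise, let $t'\le t$ be the last index with $a_{t'}>0$. Then $\sum_{s\le t}a_s=\bar p_{t'}$. Every positive $a_s$ with $s\le t$ has $s\le t'$ and $a_s\le\bar p_s-\bar p_{s-1}$. So (19) at $t'$, together with $K_{t'}\le K_t$, proves the claim.

Consequently,

$$P^*\ge\sum_ta_t\ge\bar p_k\ge\log\frac1\varepsilon-(3k+1)\frac\Delta n .$$

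Since $\Delta/n=C_0\log N$, this is the right inequality of the theorem. ∎

## Appendix E: Proof of Theorem 3

*Attainability.* Run Algorithm 1 with all gains equal to $a=K/\big((2k-1)n+S\big)$. Each link carries at most $Sa+kna+(k-1)na=K$ bits. Since $S-n=n(n-1)/2$, the total gain $ka$ is the first term in the theorem. Theorem 1 gives the claim.

*Lower bound.* Use the link cut of the given agent. Side 1 sends $k$ messages and side 2 sends $k-1$, alternately. Let $U_j^t$ and $J_j^t$ be the values after $t$ messages of side $j$. Write

$$U=U_1^k,\qquad J=J_1^k,\qquad J'=J_2^{k-1}+S\log N+\Delta .$$

By Lemma 2 c), $J'\ge0$. Lemma 4 and Lemma 2 c) give

$$U_1^t\le U_2^{t-1}+\tfrac nSJ+2\Delta\quad(t\le k),\qquad U_2^t\le U_1^t+\tfrac nSJ'+2\Delta\quad(t<k).$$

Chain these inequalities from $U_2^0\le0$ and use $J'\ge0$. Also keep the first inequality at $t=k$. This gives

$$J+J'\ge\frac Sn\Big(\frac Uk-4\Delta\Big),\qquad U_2^{k-1}\ge U-\frac nSJ-2\Delta .$$

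Now apply Lemma 2 b) to both sides. Since $J'\ge0$ and $S\ge n$,

$$\begin{aligned}
K&\ge U+J+U_2^{k-1}+J'-S\log N-3\Delta\\
&\ge2U+\Big(1-\frac nS\Big)(J+J')-S\log N-5\Delta\\
&\ge\Big(2n+\frac{S-n}k\Big)\frac Un-Cn^2\log N .
\end{aligned}$$

The master belongs to side 2, so Lemma 2 d) gives $U/n\ge\log(1/\varepsilon)-C_0\log N$. Finally, $2n+(S-n)/k\ge n^2/(2k)$. Dividing by this coefficient proves the theorem. ∎
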